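\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\ER}{\mathcal{E}_{\mathrm R}}
\newcommand{\PNR}{P_{\mathrm{NR}}}
\newcommand{\PMG}{P_{\mathrm{MG}}}
\newcommand{\PR}{P_{\mathrm R}}
\newcommand{\QNR}{Q_{\mathrm{NR}}}
\newcommand{\QMG}{Q_{\mathrm{MG}}}
\newcommand{\QR}{Q_{\mathrm R}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\be}{\bm e}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Sharp speed limits for a non-reversible sampler for Bayesian mixtures with many components}}
\author{Claude}
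\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ascolani, Manildo and Zanella proposed a non-reversible sampler for mixture models that attaches a velocity to every pair of clusters. With $n$ observations and a fixed number $K$ of components, their scaling limit suggests that it samples the prior in $\mathcal O(n)$ steps. We determine how this depends on $K$ and on the refresh rate $\xi$. For every positive target and every $\xi$, the stationary chain needs at least of order $\min\{n\sqrt K,n^2/K\}$ steps to change the cluster proportions by a constant relative amount. The bound is attained. For the prior with uniform weights, $n\ge K$ and $\xi\ge 1/K$, the $L^2$ relaxation time of the lazy sampler is $n/\xi+\min\{nK\xi,n^2/K\}$ up to absolute constants. When $n\ge K^2$ this is of order $nK$ at the recommended value $\xi=1$, and of order $n\sqrt K$ at the best value. For the same prior, a variant that works on one pair at a time relaxes at expected cost $\mathcal O(n)$ uniformly in $K$. This order is optimal among all samplers that move one observation per step.
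\end{abstract}

\noindent\textbf{Key words:} MCMC, clustering, lifted Markov chains, relaxation time, lower bounds, hypocoercivity

\section{Introduction}

\subsection{Bayesian finite mixture models}

A mixture with $K\ge2$ components assigns labels $c\in[K]^n$ to observations $Y_1,\dots,Y_n$ through the conditionally independent draws
\[
w\sim\mathrm{Dir}(\bm\alpha),\qquad \theta_k\sim p_0,\qquad c_i\mid w\sim\mathrm{Cat}(w),\qquad Y_i\mid c,\bm\theta\sim f_{\theta_{c_i}}.
\]
Let $n_k(c)$ be the size of cluster $k$, and let $X(c)=(n_1(c),\dots,n_K(c))/n$ be the vector of proportions. The posterior of the labels is
\[
\pi(c)\propto\prod_{k=1}^K\Gamma(\alpha_k+n_k(c))\int\prod_{i:c_i=k}f_\theta(Y_i)\,p_0(\theta)\,\mathrm d\theta .
\]
If $f_\theta$ does not depend on $\theta$ and $\bm\alpha=(1,\dots,1)$, it reduces to
\begin{equation}\label{eq:unif}
\pi(c)\propto\prod_{k=1}^K n_k(c)!\,,
\end{equation}
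which we call the \emph{uniform prior}.

\citet{AMZ}, henceforth AMZ, introduced a non-reversible kernel $\PNR$ for sampling from $\pi$. At equal cost, its asymptotic variance is essentially at most four times that of the marginal Gibbs sampler $\PMG$ (their Theorem 1). In the prior case with $K$ fixed, it has a scaling limit on the time scale $n$, against $n^2$ for $\PMG$ (their Theorems 2 and 3). The dependence on $K$ and on the refresh rate is examined there by simulation. Since $K$ is often chosen as a generous upper bound, we ask how much of the speed-up survives when $K$ is large, and how much could be recovered by better tuning or by another sampler.

\subsection{Samplers on pairs of clusters}\label{sec:samplers}

Throughout, $\pi(c)>0$ for all $c\in[K]^n$. Let $\sK$ be the set of pairs $d=(k,l)$ with $k<l$, and put
\[
N=(K-1)n,\qquad n_d=n_k+n_l,\qquad p_d(c)=n_d(c)/N,
\]
so that $\sum_dp_d=1$. The sub-stochastic kernel $T_d^+$ picks a uniform point of cluster $k$, proposes the state $c'$ in which this point has label $l$, and accepts with probability
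\[
\min\Big\{1,\ \frac{n_k(c)}{n_l(c)+1}\,\frac{\pi(c')}{\pi(c)}\Big\}.
\]
It is zero if cluster $k$ is empty. The kernel $T_d^-$ exchanges the roles of $k$ and $l$. Then
\begin{equation}\label{eq:skew}
\pi(c)T_d^+(c,c')=\pi(c')T_d^-(c',c).
\end{equation}
Write $\rho_d^\pm=1-T_d^\pm1$ for the rejection probabilities.

The non-reversible chain has state $(c,v)$ with $v\in\{-1,+1\}^{\sK}$. The kernel $\tilde P_d$ attempts the move $T_d^{v_d}$ and reverses $v_d$ upon rejection. The kernel $F$ redraws the whole vector $v$ uniformly with probability $\xi/n$, where $\xi\in[0,n]$ is the refresh rate. The sampler of AMZ is
\[
\PNR=F\bar PF,\qquad \bar P=\sum_{d\in\sK}p_d\tilde P_d .
\]
It preserves $\pi\otimes\mathrm{Unif}$, and AMZ recommend $\xi=1$. Its reversible counterpart $\PR$ uses a fresh uniform direction at each step. As in AMZ, we compare kernels that use on average one evaluation of a predictive density per step:
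\[
\QNR=\tfrac12(I+\PNR),\qquad \QR=\tfrac12(I+\PR),\qquad \QMG=I-\tfrac1K(I-\PMG).
\]

We measure convergence by the relaxation time
\[
\trel(Q)=\min\{t\ge1:\ \|Q^tf\|\le\tfrac12\|f\|\text{ for all $f$ with mean zero}\},
\]
where norms and means refer to the invariant law. Every $\trel(Q)$ steps divide the $\chi^2$ divergence from that law by at least four. By the Riesz--Thorin theorem, at least $\trel(Q)$ steps are needed to bring the worst-case total variation distance down to $1/16$.

We write $\Var(g,Q)$ for the asymptotic variance of ergodic averages of $g$. The letter $C$ denotes positive absolute constants, and $a\asymp b$ means $a/C\le b\le Ca$.

\subsection{Illustrative example}

Here is the heuristic behind our results. Suppose that the clusters have about $n/K$ points each and that all proposals are accepted. A given cluster takes part in a fraction $2/K$ of the moves. If these all had the same direction, its size would double in about $n$ steps. However, its $K-1$ velocities are independent signs, whose sum has order $\sqrt K$. Most moves therefore cancel, and doubling takes about $n\sqrt K$ steps. With $\xi=1$ the velocities are redrawn about $\sqrt K$ times in this period. The motion is then diffusive, and a second factor $\sqrt K$ is lost.

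Table \ref{tab} lists the orders that we prove for the uniform prior.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|l|}
\hline
Kernel & Order of $\trel$ & Where\\
\hline
$\QMG$ & $n^2$ & Remark \ref{rmk:rev}\\
$\QR$ & $n^2/K$ & Remark \ref{rmk:rev}\\
$\QNR$ with $\xi=1$ & $\min\{nK,\ n^2/K\}$ & Corollary \ref{cor}\\
$\QNR$ with the best $\xi$ & $\min\{n\sqrt K,\ n^2/K\}$ & Corollary \ref{cor}\\
One pair at a time (optimal) & $n$ & Theorem \ref{thm:opt}\\
\hline
\end{tabular}
\caption{Cost-adjusted relaxation times for the target \eqref{eq:unif}, for all $n\ge K\ge2$.}\label{tab}
\end{table}

\subsection{Related literature}

\textbf{Limits of lifting.} The basic example of a speed-up from $n^2$ to $n$ is due to \citet{DHN}. When $K=2$, the cluster size under \eqref{eq:unif} follows essentially their chain. Comparisons of asymptotic variances \citep{AL,GM} show that lifting loses little. In the other direction, it gains at most a square root \citep{CLP,EL}; see \citet{GRW} for limitations in the subgeometric case. Applied to $\QR$, the square root principle gives only $n/\sqrt K$. For $n\ge K^{3/2}$ our lower bound is larger by a factor $K$.

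\textbf{Hypocoercivity.} Dimension-explicit rates for the Zig-Zag and Bouncy Particle samplers were obtained by \citet{ADNR}, \citet{LW} and \citet{LL}. From this line of work, which builds on \citet{DMS}, we take the idea of testing the dynamics against the solution of an elliptic equation. Those results do not cover $\PNR$. It is a discrete chain with a boundary, its speeds depend on the position, and it has $K(K-1)/2$ velocities for $K-1$ degrees of freedom. The main new ingredient is a second-order estimate on the simplex whose constant does not depend on $K$ (Lemma \ref{lem:ell}).

\textbf{Mixture samplers.} The spectrum of the cluster sizes under $\PMG$ in the prior case is known from \citet{KZ}. Pairwise Gibbs updates on the simplex were analysed by \citet{Caputo} and \citet{Smith}, and AMZ point out their connection with the variant studied in Section \ref{sec:opt}. \citet{KSTZ} sample Gaussian mixture posteriors in polynomial time with a different algorithm. We know of no earlier result that determines the dependence of $\PNR$ on $K$.

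\subsection{Structure of the paper}

Section \ref{sec:lower} gives the lower bound for arbitrary targets. Section \ref{sec:sharp} shows that the uniform prior attains it and identifies the best refresh rate. Section \ref{sec:opt} presents a sampler of optimal order for this prior. Appendices \ref{app:gen} and \ref{app:unif} contain auxiliary results, and Appendix \ref{app:proofs} contains the proofs of the theorems.

\section{A lower bound for arbitrary targets}\label{sec:lower}

Let $|\cdot|$ be the Euclidean norm, and define
\[
m_\pi=\E_\pi|X|^2,\qquad V_\pi=\sum_{k=1}^K\Var_\pi(X_k),\qquad
t_*=\min\Big\{\frac{n^2}K,\ n\max(\sqrt K,K\xi)\Big\}.
\]

\begin{theorem}\label{thm:lower}
Let $\pi$ be any positive distribution on $[K]^n$, and let $\xi\in[0,n]$.
\begin{itemize}
\item[(a)] The stationary chain with kernel $\QNR$ satisfies
\[
\E|X(c^{(t)})-X(c^{(0)})|^2\le6\,m_\pi\sqrt{t/t_*}\qquad\text{for all }t\ge0 .
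\]
Moreover, $\trel(\QNR)\ge V_\pi t_*/(36\,m_\pi)$.
\item[(b)] If $\xi>0$, then
\[
\sum_{k=1}^K\big[\Var(X_k,\QNR)+\Var_\pi(X_k)\big]\ge\frac{4V_\pi^2}{9m_\pi}\min\Big\{\frac{n^2}K,\ nK\xi\Big\}.
\]
\end{itemize}
\end{theorem}

The ratio $V_\pi/m_\pi$ measures the relative uncertainty about the proportions. For a symmetric Dirichlet prior with parameter $\alpha\le1$ we have $V_\pi=m_\pi-1/K$ and $m_\pi\ge(\alpha+1)/(K\alpha+1)\ge2/(K+1)$. Hence
\begin{equation}\label{eq:ratio}
V_\pi\ge m_\pi/4,\qquad \trel(\QNR)\ge t_*/144
\end{equation}
for all these priors, including \eqref{eq:unif}.

\begin{remark}
The proof uses only two properties of $T_d^\pm$: they satisfy \eqref{eq:skew}, and they move one point between the two clusters of $d$. Informed choices of the point, one of the extensions suggested by AMZ, therefore obey the same bounds as long as pairs are selected with the probabilities $p_d$.
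\end{remark}

\section{Sharp analysis of the uniform prior}\label{sec:sharp}

The next theorem is our main result. It is non-asymptotic, and it concerns the full chain on labels and velocities, including its behaviour at empty clusters.

\begin{theorem}\label{thm:sharp}
Let $\pi$ be the uniform prior \eqref{eq:unif}, and let $n\ge K\ge2$.
\begin{itemize}
\item[(a)] For $\xi\in(0,n]$,
\[
\trel(\QNR)\le C\Big(\frac n\xi+\min\Big\{nK\xi,\frac{n^2}K\Big\}\Big).
\]
\item[(b)] For $\xi\in[0,n]$,
\[
\trel(\QNR)\ge\frac1C\Big(\frac n{\xi+1/K}+\min\Big\{nK\xi,\frac{n^2}K\Big\}\Big).
\]
\item[(c)] If $K$ is odd, there is a constant $C_K$, depending only on $K$, such that for $\xi\in[0,n]$,
\[
\trel(\QNR)\ge\tfrac13\big(\xi/n+C_K/n^2\big)^{-1}.
\]
\end{itemize}
\end{theorem}

Parts (a) and (b) match whenever $\xi\ge1/K$. For odd $K$, part (c) shows that (a) is also sharp for each fixed $\xi>0$ once $n$ is large. It also shows that refreshment does more than remove periodicity: with $K=3$ and $\xi=0$, the relaxation time is at least of order $n^2$.

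\begin{corollary}\label{cor}
For the uniform prior and $n\ge K\ge2$,
\[
\trel(\QNR)\asymp\min\Big\{nK,\frac{n^2}K\Big\}\quad\text{if }\xi=1,\qquad
\min_{\xi\in[0,n]}\trel(\QNR)\asymp\min\Big\{n\sqrt K,\frac{n^2}K\Big\}.
\]
\end{corollary}

\begin{proof}
The first claim follows from (a) and (b). For the second, the lower bound is \eqref{eq:ratio}. For the upper bound use (a), with $\xi=K^{-1/2}$ if $n\ge K^{3/2}$ and with $\xi=n$ otherwise.
\end{proof}

For $n\ge K^2$, replacing $\xi=1$ by $\xi=K^{-1/2}$ thus gains a factor of order $\sqrt K$ at no cost. The corollary also shows when lifting stops helping for this target. Its gain over $\QR$ is bounded if $K\ge n^{1/2}$ and $\xi=1$, and it is bounded for every $\xi$ if $K\ge n^{2/3}$.

\section{A variant of optimal order}\label{sec:opt}

The remaining factor $\sqrt K$ disappears if a single velocity is used at a time. Let $G_d$ be the following kernel on $[K]^n$. Draw $v_d$ uniformly, draw a geometric variable $T\in\{1,2,\dots\}$ with mean $n_d(c)$, and apply $\tilde P_d$ for $T$ steps. If $n_d(c)=0$, do nothing. Put
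\[
G=\frac1{|\sK|}\sum_{d\in\sK}G_d .
\]
This is the variant $G_{\mathrm{NR}}$ of AMZ (Section F), with their parameter $s$ equal to one and with the direction redrawn at the start of each run. By \eqref{eq:skew}, the adjoint of $\tilde P_d$ is its conjugate by the reversal of $v_d$. Hence $G$ is $\pi$-reversible.

From any state, $G$ makes on average $2n/K$ calls to a kernel $\tilde P_d$, while $\QNR$ makes $1/2$. For $n\ge K$, the kernels
\[
Q_G=I-\frac K{4n}(I-G),\qquad Q_\gamma=(1-\gamma)\QR+\gamma Q_G,\quad\gamma\in(0,1),
\]
therefore have the same expected cost per step as $\QNR$.

\begin{theorem}\label{thm:opt}
Let $n\ge K\ge2$.
\begin{itemize}
\item[(a)] Let $Q$ be a Markov kernel, possibly with auxiliary variables, whose invariant law has $c$-marginal \eqref{eq:unif}. If in stationarity $Q$ changes on average at most one label per step, then $\trel(Q)\ge2n/9$.
\item[(b)] For the target \eqref{eq:unif}, $\trel(Q_G)\le42n$ and $\trel(Q_\gamma)\le\lceil42n/\gamma\rceil$.
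\item[(c)] For every positive $\pi$ and every $g:[K]^n\to\mathbb R$,
\[
\Var(g,Q_\gamma)+\Var_\pi(g)\le\frac4{1-\gamma}\big[\Var(g,\QMG)+\Var_\pi(g)\big].
\]
\end{itemize}
\end{theorem}

For small fixed $\gamma$, the kernel $Q_\gamma$ nearly keeps the factor four of AMZ for all targets, and it has the optimal order for the uniform prior.

\begin{remark}\label{rmk:sparse}
AMZ found their variant slower than $\PNR$ for large $K$. Their experiment uses the prior with $\bm\alpha=(1,\frac1{K-1},\dots,\frac1{K-1})$, and part (b) does fail there. Let $\Pi_d$ be the conditional expectation given all clusters outside $d$. For $d=(1,l)$,
\[
\ip{X_1}{(I-G_d)X_1}\le2\|(I-\Pi_d)X_1\|^2\le2\E X_l^2\le\frac1{K-1},
\]
and the other pairs do not change $X_1$. Since $\Var_\pi(X_1)\ge1/12$, the spectral gap of $Q_G$ is at most $6/N$. Thus $\trel(Q_G)\ge(K-1)n/12$ for that prior.
\end{remark}

\section{Discussion}

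For the uniform prior with $n\ge K^2$, the default sampler of AMZ can be improved by a factor of order $K$, and by no more within the class of Theorem \ref{thm:opt}(a). One factor $\sqrt K$ comes from tuning the refresh rate. The other is caused by cancellation among the velocities, and removing it requires a change of design.

Theorem \ref{thm:lower} applies to every posterior, whereas our upper bounds on relaxation times concern only \eqref{eq:unif}. An informative likelihood causes rejections and may make all these chains slower. We have also not determined the exact order for $\xi<1/K$, apart from odd $K$ and large $n$. Finally, Remark \ref{rmk:sparse} suggests that sparse priors call for a non-uniform choice of the pair that is held fixed.

\appendix

\section{General results about lifted kernels}\label{app:gen}

Functions may be complex-valued, and inner products are conjugate-linear in the first argument. For a function $a$ of $c$, let $\nabla_d^\pm a(c)=\sum_{c'}T_d^\pm(c,c')(a(c')-a(c))$. Define
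\[
L_d=-\frac{p_d}2(\nabla_d^++\nabla_d^-),\qquad D_d=\frac{p_d}2(\nabla_d^+-\nabla_d^-),\qquad R_d=p_d(\rho_d^++\rho_d^-).
\]
Then $L=\sum_dL_d=I-\PR$, and we write $\ER(a)=\ip a{La}$.

Every function of $(c,v)$ is an orthogonal sum of terms $v^Jb(c)$, where $J\subseteq\sK$ and $v^J=\prod_{d\in J}v_d$. Define
\[
S(v^Jb)=v^J\Big(L+\sum_{d\in J}R_d\Big)b,\qquad
A(v^Jb)=\sum_{d\notin J}v^{J\cup\{d\}}D_db-\sum_{d\in J}v^{J\setminus\{d\}}D_d^*b .
\]
The operator $S$ is self-adjoint and non-negative, and $A^*=-A$. Write $f=f_0+f_\perp$, where $f_0$ is the average of $f$ over $v$. Put $q=1-\xi/n$ and $\lambda=1-q^2$, so that
\[
Ff=f_0+qf_\perp,\qquad \xi/n\le\lambda\le2\xi/n .
\]

\begin{lemma}\label{lem:structure}
For every $f$,
\begin{gather}
(I-\PNR)f=\lambda f_\perp+F(S-A)Ff,\label{eq:dec}\\
\sE(f):=\operatorname{Re}\ip f{(I-\PNR)f}=\lambda\|f_\perp\|^2+\ip{Ff}{SFf}\ge\lambda\|f_\perp\|^2+\ER(f_0).\label{eq:diss}
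\end{gather}
If $a$ depends only on $c$, then $\|Aa\|^2=\sum_d\|D_da\|^2$ and
\begin{equation}\label{eq:test}
(I-\PNR)a=La-qAa,\qquad \ip a{(I-\PNR)f}=\ip{La}{f_0}+q\ip{Aa}{f_\perp}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:skew}, $(T_d^+)^*=T_d^-$. These kernels preserve $n_d$, so they commute with $p_d$. Hence $D_d^*=-D_d+p_d(\rho_d^+-\rho_d^-)$. If $a$ and $b$ do not depend on $v_d$, then
\[
\tilde P_d(a+v_db)=a+\nabla_d^{v_d}a+v_d\big(b+\nabla_d^{v_d}b-2\rho_d^{v_d}b\big).
\]
Consequently,
\[
p_d(I-\tilde P_d)(a+v_db)=L_da+D_d^*b+v_d\big(-D_da+(L_d+R_d)b\big).
\]
Summing over $d$ gives $I-\bar P=S-A$. Now \eqref{eq:dec} follows from $I-F\bar PF=I-F^2+F(I-\bar P)F$. The other claims follow from \eqref{eq:dec} and the definitions of $S$ and $A$.
\end{proof}

For a Markov kernel $P$ and $Q=(I+P)/2$, expanding $\|Qf\|^2$ and using $\|Pf\|\le\|f\|$ gives
\begin{equation}\label{eq:lazy}
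\operatorname{Re}\ip f{(I-P)f}\le2\big(\|f\|^2-\|Qf\|^2\big).
\end{equation}
The same holds with $Q^*$ on the right. The next lemma is a discrete-time form of the resolvent criterion of \citet{Wei}.

\begin{lemma}\label{lem:res}
Suppose that $\|f\|\le\tau\|(I-P-\mathrm i\omega)f\|$ for all $\omega\in\mathbb R$ and all $f$ with mean zero. Then $Q=(I+P)/2$ satisfies $\trel(Q)\le C\tau$.
\end{lemma}

\begin{proof}
Let $|z|=1$, let $f$ have mean zero and norm one, and put $r=(z-Q)f$. Since $\|Qf\|\ge1-\|r\|$, the left side of \eqref{eq:lazy} is at most $4\|r\|$. From $(I-P)f=2(1-z)f+2r$ we get $0\le2\operatorname{Re}(1-z)\le6\|r\|$. With $\omega=2\operatorname{Im}(1-z)$, this gives $\|(I-P-\mathrm i\omega)f\|\le8\|r\|$. Therefore
\[
\|f\|\le8\tau\|(z-Q)f\|\qquad\text{for all $|z|=1$ and all $f$ with mean zero.}
\]

Let $a_t=\max\{0,\min(t,2T-t)\}$ for an integer $T\ge1$. Apply the last inequality to $\sum_ta_tz^{-t}Q^tf$, square it, and integrate over $|z|=1$. By Parseval's identity,
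\[
\sum_ta_t^2\|Q^tf\|^2\le64\tau^2\sum_t(a_t-a_{t-1})^2\|Q^tf\|^2\le128\tau^2T\|f\|^2 .
\]
The left side is at least $\frac23T^3\|Q^{2T}f\|^2$. So $\trel(Q)\le2\lceil28\tau\rceil$. Finally $\tau\ge1/2$, because $\|I-P\|\le2$.
\end{proof}

\section{Estimates for the uniform prior}\label{app:unif}

In this appendix $\pi$ is \eqref{eq:unif}. Every proposal is then accepted, so for $d=(k,l)$ we have $\rho_d^+=\one(n_k=0)$ and $\rho_d^-=\one(n_l=0)$. We realise $\pi$ by drawing $w$ from the uniform law $\mu$ on the simplex, and then drawing the $c_i$ independently from $\mathrm{Cat}(w)$. For functions $a(c)$ and $u(w)$, put
\[
\tilde a(w)=\E[a(c)\mid w],\qquad \hat u(c)=\E[u(w)\mid c].
\]
Norms of functions of $w$ refer to $\mu$. For $d=(k,l)$ define
\[
w_d=w_k+w_l,\qquad \partial_d=\partial_l-\partial_k,\qquad Z_d=w_d\partial_d,\qquad \Lambda(u)=\sum_d\|Z_du\|^2 .
\]
Let $y_k=\partial_ku$ and let $\bar y$ be the average of the $y_k$. Since $\sum_kw_k^2\ge1/K$, we have pointwise
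\begin{equation}\label{eq:elliptic}
\sum_d|Z_du|^2\ge\sum_kw_k^2\sum_l|y_k-y_l|^2\ge\frac1K\sum_l|y_l-\bar y|^2=\frac1{K^2}\sum_d|\partial_du|^2 .
\end{equation}
Thus $\Lambda$ is a uniformly elliptic form on the Sobolev space $H^1$ of the simplex.

We use the Poincar\'e inequality for the Wright--Fisher diffusion, whose spectrum was computed by \citet{Shimakura}. For $u\in H^1$,
\begin{equation}\label{eq:WF}
K\Var_\mu(u)\le\E_\mu\sum_{k<l}w_kw_l|\partial_lu-\partial_ku|^2\le\tfrac14\Lambda(u).
\end{equation}
The second inequality is just $4w_kw_l\le w_d^2$.

\subsection{The reversible kernel}

\begin{lemma}\label{lem:rev}
For all $n\ge1$, $K\ge2$ and functions $a$ of $c$,
\[
\E\Var(a\mid w)\le\sum_{i=1}^n\E\Var(a\mid c_{-i})\le4n\,\ER(a),\qquad
\Var_\pi(a)\le\Big(1+\frac nK\Big)\E\Var(a\mid w).
\]
\end{lemma}

\begin{proof}
The first inequality is the Efron--Stein inequality given $w$, followed by the law of total variance.

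For the second, fix $c_{-i}$ and let $\zeta$ be its vector of counts. Let $\pi_k=(\zeta_k+1)/(n+K-1)$ be the conditional probability of $c_i=k$, and let $a_k$ be the corresponding value of $a$. Under $\PR$, point $i$ moves from $k$ to $l$ with probability $(\zeta_k+\zeta_l+1)/(2N(\zeta_k+1))$. The product of this probability with $\pi_k$ is at least $(\pi_k+\pi_l)/(4N)$. So the conditional contribution of point $i$ to $\ER(a)$ is at least
\[
\frac1{4N}\sum_l\sum_k\pi_k|a_k-a_l|^2\ge\frac K{4N}\Var(a\mid c_{-i})\ge\frac1{4n}\Var(a\mid c_{-i}).
\]

For the last claim, let $h_i(k)=\E[a\mid c_i=k,w]$ and $h=\sum_ih_i$. Then $\partial_d\tilde a=h(l)-h(k)$. Writing $\Var_w$ for the variance under $\mathrm{Cat}(w)$, we have
\[
\sum_{k<l}w_kw_l|h(l)-h(k)|^2=\Var_w(h)\le n\sum_i\Var_w(h_i)\le n\Var(a\mid w),
\]
by Bessel's inequality. Now \eqref{eq:WF} gives $\Var_\mu(\tilde a)\le(n/K)\E\Var(a\mid w)$.
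\end{proof}

\begin{remark}\label{rmk:rev}
For $n\ge K$, Lemma \ref{lem:rev} shows that $\PMG$ and $\PR$ have spectral gap at least $K/(8n^2)$. For either kernel, the Dirichlet forms of $X_1,\dots,X_K$ sum to at most $1/n^2$, while $V_\pi\ge1/(4K)$ by \eqref{eq:ratio}. So both gaps are at most $4K/n^2$. This gives the first two rows of Table \ref{tab}.
\end{remark}

\subsection{A second-order estimate that is uniform in $K$}

\begin{lemma}\label{lem:ell}
Let $\kappa\ge0$, and let $h$ be a polynomial with $\mu$-mean zero and $\|h\|\le1$. There is a function $\varphi\in H^1$ with mean zero such that, with $u_d=Z_d\varphi$,
\begin{equation}\label{eq:weak}
\kappa\ip\varphi\psi+\sum_d\ip{u_d}{Z_d\psi}=\ip h\psi\qquad\text{for all }\psi\in H^1 .
\end{equation}
Moreover, each $u_d$ is in $H^1$, and
\begin{equation}\label{eq:ellbounds}
\|\varphi\|\le\frac1{\kappa+4K},\qquad \Lambda(\varphi)=\sum_d\|u_d\|^2\le\frac1{\kappa+4K},\qquad \sum_d\Lambda(u_d)\le C .
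\end{equation}
\end{lemma}

\begin{proof}
Existence follows from \eqref{eq:WF} and the Lax--Milgram lemma. Taking $\psi=\varphi$ gives
\[
(\kappa+4K)\|\varphi\|^2\le\kappa\|\varphi\|^2+\Lambda(\varphi)\le\|\varphi\|,
\]
which proves the first two bounds. For the third we may assume that $h$ is real.

\emph{Step 1: smooth domains.} Put $g=h+K\varphi$. Then $\|g\|\le2$, and $g$ is smooth in the open simplex by interior elliptic regularity. For large $j$, the subset $\Omega_j=\{\prod_kw_k>1/j\}$ of the simplex is convex, has a smooth boundary, and has its closure in the open simplex. Let $\phi=\phi_j$ solve
\begin{equation}\label{eq:neumann}
(\kappa+K)\phi-\operatorname{div}U=g\ \text{ in }\Omega_j,\qquad U\cdot\nu=0\ \text{ on }\partial\Omega_j,
\end{equation}
where $\nu$ is the outer normal, the $\be_k$ are the coordinate vectors, and
\[
U=\sum_{d=(k,l)}w_d^2(\partial_d\phi)(\be_l-\be_k).
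\]
By \eqref{eq:elliptic} this is a uniformly elliptic conormal problem with smooth data, so $\phi$ is smooth up to the boundary. Testing against $\phi$ gives, with norms taken on $\Omega_j$,
\begin{equation}\label{eq:first}
(\kappa+K)\|\phi\|\le2,\qquad K\sum_d\|Z_d\phi\|^2\le4,\qquad \|\operatorname{div}U\|\le4 .
\end{equation}

\emph{Step 2: convexity.} For any smooth field $U$,
\[
(\operatorname{div}U)^2-\operatorname{tr}\big((\nabla U)^2\big)=\operatorname{div}\big(U\operatorname{div}U-(U\cdot\nabla)U\big).
\]
Since $U$ is tangent to $\partial\Omega_j$, the normal component of the field on the right is $U\cdot(U\cdot\nabla)\nu$. This is non-negative by convexity; see also \citet[Section 3.1.1]{Grisvard}. Hence
\begin{equation}\label{eq:convex}
\int_{\Omega_j}\operatorname{tr}\big((\nabla U)^2\big)\,\mathrm d\mu\le\|\operatorname{div}U\|^2\le16 .
\end{equation}

\emph{Step 3: a pointwise bound.} For $d,e\in\sK$ put
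\[
H_{de}=w_dw_e\,\partial_d\partial_e\phi,\qquad J_{de}=(\partial_ew_d)\,w_e\,\partial_d\phi .
\]
Then $H_{de}=H_{ed}$, and
\[
Z_eZ_d\phi=H_{de}+J_{de},\qquad \partial_e(w_d^2\partial_d\phi)=\frac{w_d}{w_e}(H_{de}+2J_{de}).
\]
Using $(x+2y)(x+2z)\ge x^2/2-2y^2-2z^2$, we obtain
\begin{align}
\operatorname{tr}\big((\nabla U)^2\big)&=\sum_{d,e}\partial_e(w_d^2\partial_d\phi)\,\partial_d(w_e^2\partial_e\phi)\notag\\
&=\sum_{d,e}(H_{de}+2J_{de})(H_{de}+2J_{ed})\ge\frac12\sum_{d,e}H_{de}^2-4\sum_{d,e}J_{de}^2 .\label{eq:point}
\end{align}

The coefficient $\partial_ew_d$ is $\pm1$ if $d$ and $e$ share exactly one index, and zero otherwise. In the first case, $d$ and $e$ are two sides of a triangle of indices. Let $k$ be a vertex of largest weight, and let $d',d''$ be the two sides containing $k$. Then
\[
w_e\le2w_k\le2\min(w_{d'},w_{d''}),\qquad |\partial_d\phi|\le|\partial_{d'}\phi|+|\partial_{d''}\phi| .
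\]
So $J_{de}^2\le8\big((Z_{d'}\phi)^2+(Z_{d''}\phi)^2\big)$. A triangle has six ordered pairs of distinct sides, and a side lies in $K-2$ triangles. Therefore
\[
\sum_{d,e}J_{de}^2\le48K\sum_d(Z_d\phi)^2 .
\]
By \eqref{eq:first}, the integral of the left side is at most $192$. Together with \eqref{eq:convex} and \eqref{eq:point}, this gives $\sum_{d,e}\|Z_eZ_d\phi_j\|^2\le C$ on $\Omega_j$.

\emph{Step 4: the limit.} Extend $\phi_j$, $Z_d\phi_j$ and $Z_eZ_d\phi_j$ by zero outside $\Omega_j$. Along a subsequence they converge weakly in $L^2(\mu)$. Testing against smooth functions of compact support shows that the limits have the form $\phi_\infty$, $Z_d\phi_\infty$ and $Z_eZ_d\phi_\infty$. The weak form of \eqref{eq:neumann} passes to the limit:
\[
(\kappa+K)\ip{\phi_\infty}\psi+\sum_d\ip{Z_d\phi_\infty}{Z_d\psi}=\ip g\psi\qquad\text{for all }\psi\in H^1 .
\]
The unique solution of this problem is $\varphi$. The third bound follows by weak lower semicontinuity of the norm.
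\end{proof}

\subsection{From the simplex to the labels}

The next lemma rests on the differentiation rule for the Bernstein--Durrmeyer operator \citep{Derriennic}, which we derive in the form that we need.

\begin{lemma}\label{lem:transfer}
Let $n\ge K$. For $u\in H^1$ and $d\in\sK$, we have $\|\hat u\|\le\|u\|$ and
\begin{equation}\label{eq:tr1}
\|A\hat u\|^2\le\frac{2\Lambda(u)}{N^2},\qquad \ER(\hat u)\le\frac{K^2\Lambda(u)}{N^2},\qquad
\ip{\hat u}{R_d\hat u}\le\frac6N\big(\|u\|^2+\|u\|\Lambda(u)^{1/2}\big).
\end{equation}
For every family $(u_d)$ in $H^1$ and every function $a$ of $c$,
\begin{equation}\label{eq:tr2}
\Big|\sum_d\ip{u_d}{Z_d\tilde a}-N\sum_d\ip{\hat u_d}{D_da}\Big|^2\le4N\,\ER(a)\sum_d\Big(\|u_d\|^2+\frac{2K}n\Lambda(u_d)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The function $\hat u$ depends only on the counts $(n_1,\dots,n_K)$. The operators $D_d$ and $L$ commute with permutations of the observations. Averaging $a$ over these permutations leaves the left side of \eqref{eq:tr2} unchanged and does not increase $\ER(a)$. So we may assume that $a$ also depends only on the counts.

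\emph{Discrete derivatives.} Let $\Sigma_m$ be the set of count vectors with sum $m$, and let $M_m=\binom{m+K-1}{K-1}$ be its cardinality. Under $\pi$ the counts are uniform on $\Sigma_n$. For $d=(k,l)$ and $\zeta\in\Sigma_{n-1}$, put
\[
s=\zeta_k+\zeta_l+1,\qquad \delta_da(\zeta)=a(\zeta+\be_l)-a(\zeta+\be_k),\qquad
I_{j,d}(a)=\frac1{M_n}\sum_{\zeta\in\Sigma_{n-1}}s^j|\delta_da(\zeta)|^2 .
\]
At both $\zeta+\be_k$ and $\zeta+\be_l$ we have $p_d=s/N$. Also,
\begin{equation}\label{eq:D}
D_da(\eta)=\frac{p_d}2\big[\delta_da(\eta-\be_k)+\delta_da(\eta-\be_l)\big],
\end{equation}
where terms with a negative count are omitted. It follows that
\begin{equation}\label{eq:I}
\ER(a)=\frac1{2N}\sum_dI_{1,d}(a),\qquad \|D_da\|^2\le\frac{I_{2,d}(a)}{N^2}.
\end{equation}

\emph{The differentiation rule.} For $\eta\in\Sigma_m$, the density of $\mathrm{Dir}(\eta+1)$ with respect to $\mu$ is
\[
\beta_\eta(w)=\frac{(m+K-1)!}{(K-1)!}\prod_k\frac{w_k^{\eta_k}}{\eta_k!}.
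\]
Thus $\hat u(\eta)=\int u\beta_\eta\,\mathrm d\mu$ for $\eta\in\Sigma_n$. Moreover,
\begin{equation}\label{eq:beta}
\sum_{\eta\in\Sigma_m}\beta_\eta=M_m,\qquad \partial_k\beta_\eta=(m+K-1)\beta_{\eta-\be_k},\qquad w_k\beta_\eta=\frac{\eta_k+1}{m+K}\beta_{\eta+\be_k}.
\end{equation}
Let $\zeta^+=\zeta+\be_k+\be_l$. The density $\beta_{\zeta^+}$ vanishes on the faces $w_k=0$ and $w_l=0$, and $\partial_d$ is tangent to the other faces. Integration by parts gives
\[
\delta_d\hat u(\zeta)=\frac1{n+K}\int(\partial_du)\,\beta_{\zeta^+}\,\mathrm d\mu .
\]
The negative moments of the Beta distribution give
\[
\int w_d^{-1}\beta_{\zeta^+}\,\mathrm d\mu=\frac{n+K}{s+2},\qquad
\int w_d^{-2}\beta_{\zeta^+}\,\mathrm d\mu=\frac{(n+K)(n+K-1)}{(s+2)(s+1)} .
\]
By the Cauchy--Schwarz inequality, for $j=1,2$,
\[
s^j|\delta_d\hat u(\zeta)|^2\le(n+K)^{j-2}\int w_d^j|\partial_du|^2\beta_{\zeta^+}\,\mathrm d\mu .
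\]
We sum this over $\zeta$, using $\sum_\zeta\beta_{\zeta^+}\le M_{n+1}\le2M_n$. By \eqref{eq:elliptic} and Cauchy--Schwarz, $\sum_dw_d|\partial_du|^2\le K\sum_d|Z_du|^2$. Therefore
\begin{equation}\label{eq:Ihat}
I_{2,d}(\hat u)\le2\|Z_du\|^2,\qquad \sum_dI_{1,d}(\hat u)\le\frac{2K}n\Lambda(u).
\end{equation}
With \eqref{eq:I} and $N\le Kn$, this proves the first two bounds in \eqref{eq:tr1}.

\emph{The boundary term.} Fix the counts outside $d$, with $n_d=s\ge1$. Let $a_0,\dots,a_s$ be the values of $\hat u$ along the resulting segment. On this segment $R_d$ equals $s/N$ at the two ends and vanishes elsewhere. Each of $|a_0|^2$ and $|a_s|^2$ is at most
\[
\frac1{s+1}\sum_{i=0}^s|a_i|^2+\sum_{i=0}^{s-1}(|a_i|+|a_{i+1}|)\,|a_{i+1}-a_i| .
\]
Multiply by $s/(NM_n)$ and sum over segments. This gives
\[
\ip{\hat u}{R_d\hat u}\le\frac2N\big(\|\hat u\|^2+2\|\hat u\|\,I_{2,d}(\hat u)^{1/2}\big),
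\]
and the third bound follows from \eqref{eq:Ihat}.

\emph{Proof of \eqref{eq:tr2}.} Since $\tilde a=M_n^{-1}\sum_\eta a(\eta)\beta_\eta$, the identities \eqref{eq:beta} give
\[
Z_d\tilde a=\frac1{M_n}\sum_\zeta\big[(\zeta_k+1)\beta_{\zeta+\be_k}+(\zeta_l+1)\beta_{\zeta+\be_l}\big]\delta_da(\zeta).
\]
Write $x=\hat u_d(\zeta+\be_k)$ and $y=\hat u_d(\zeta+\be_l)$. Up to complex conjugation, the coefficient of $\delta_da(\zeta)/M_n$ in $\ip{u_d}{Z_d\tilde a}$ is $(\zeta_k+1)x+(\zeta_l+1)y$. By \eqref{eq:D}, its coefficient in $N\ip{\hat u_d}{D_da}$ is $s(x+y)/2$. The difference is
\[
\frac{x+y}2+\frac{(\zeta_l-\zeta_k)(y-x)}2 .
\]
Since $s\ge1$ and $|\zeta_l-\zeta_k|\le s$, Cauchy--Schwarz gives
\[
\big|\ip{u_d}{Z_d\tilde a}-N\ip{\hat u_d}{D_da}\big|\le\big(\|u_d\|+I_{1,d}(\hat u_d)^{1/2}\big)I_{1,d}(a)^{1/2}.
\]
Sum over $d$, apply Cauchy--Schwarz again, and use \eqref{eq:I} and \eqref{eq:Ihat}.
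\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
A move changes two coordinates of $X$ by $1/n$. Hence $|D_dX_k|\le p_d/n$ if $k$ belongs to $d$, and $D_dX_k=0$ otherwise. Also $\sum_dp_d^2\le2|X|^2/(K-1)$ and $m_\pi\ge1/K$. Therefore
\begin{equation}\label{eq:X}
\sum_k\ER(X_k)\le\frac1{n^2}\le\frac{Km_\pi}{n^2},\qquad \sum_k\|AX_k\|^2\le\frac{8m_\pi}{Kn^2}.
\end{equation}

\emph{Part (a).} Write $Q=\QNR$. Let $a$ be a function of $c$, let $\|f\|=1$, and put $f^{(s)}=(Q^*)^sf$. By \eqref{eq:lazy}, $\sum_{s\ge0}\sE(f^{(s)})\le2$. By \eqref{eq:test},
\[
\ip f{a-Q^ta}=\frac12\sum_{s<t}\ip{f^{(s)}}{La-qAa}.
\]
The function $Aa$ has mean zero in $v$, so \eqref{eq:diss} gives
\[
|\ip{f^{(s)}}{La}|^2\le\sE(f^{(s)})\,\ER(a),\qquad |\ip{f^{(s)}}{Aa}|^2\le\min\{1,\sE(f^{(s)})/\lambda\}\,\|Aa\|^2 .
\]
When $\lambda=0$, a quotient by $\lambda$ or $\xi$ is read as $+\infty$. Summing over $s$ and taking the supremum over $f$, we get
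\[
\|a-Q^ta\|^2\le t\,\ER(a)+\min\{t^2/2,\ t/\lambda\}\,\|Aa\|^2 .
\]
With \eqref{eq:X}, this gives for $t\le t_*$
\begin{equation}\label{eq:speed}
\sum_k\|X_k-Q^tX_k\|^2\le m_\pi\Big[\frac{tK}{n^2}+8\min\Big\{\frac{t^2}{2Kn^2},\frac t{nK\xi}\Big\}\Big]\le\frac{9m_\pi t}{t_*}.
\end{equation}
For $t>t_*$ the final bound also holds, because the left side is at most $4m_\pi$.

The mean squared displacement equals $2\sum_k\ip{X_k}{X_k-Q^tX_k}$, so the first claim follows by Cauchy--Schwarz. At $t=\trel(Q)$ the left side of \eqref{eq:speed} is at least $V_\pi/4$, which gives the second claim.

\emph{Part (b).} For $\xi>0$ the kernel $\PNR$ is irreducible (AMZ, Lemma 2). Let $g_k=X_k-\E_\pi X_k$, and let $f^k$ solve $(I-\PNR)f^k=g_k$. Then
\[
\Var(X_k,\QNR)+\Var_\pi(X_k)=4\ip{g_k}{f^k}=4\sE(f^k).
\]
By \eqref{eq:test}, \eqref{eq:diss} and Cauchy--Schwarz,
\[
V_\pi^2=\Big(\sum_k\ip{g_k}{(I-\PNR)f^k}\Big)^2\le\sum_k\sE(f^k)\cdot\sum_k\Big(\ER(X_k)+\frac{\|AX_k\|^2}\lambda\Big).
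\]
By \eqref{eq:X}, the last sum is at most $9m_\pi/\min\{n^2/K,nK\xi\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}[Proof of part (a)]
Put $\tau=n/\xi+\min\{nK\xi,n^2/K\}$. Let $\omega\in\mathbb R$, and let $f$ have mean zero and norm one. Define $r$ and $\varepsilon$ by
\begin{equation}\label{eq:eq}
(I-\PNR)f=\mathrm i\omega f+r,\qquad \varepsilon=\|r\| .
\end{equation}
By Lemma \ref{lem:res}, it suffices to prove $\varepsilon\tau\ge1/C$. Since $\sE(f)=\operatorname{Re}\ip fr\le\varepsilon$, equation \eqref{eq:diss} gives
\begin{equation}\label{eq:small}
\lambda\|f_\perp\|^2\le\varepsilon,\qquad \|f_\perp\|^2\le\varepsilon\tau,\qquad \ER(f_0)\le\ip{Ff}{SFf}\le\varepsilon .
\end{equation}

\emph{Step 1: the diffusive regime.} Suppose that $n^2/K\le\tau$. Lemma \ref{lem:rev} gives $\|f_0\|^2\le8n^2\varepsilon/K$. Hence $1=\|f_0\|^2+\|f_\perp\|^2\le9\varepsilon\tau$, as required.

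From now on suppose that $\tau<n^2/K$. Then $\tau=n/\xi+nK\xi\ge2n\sqrt K$. It follows that $\xi\le n/K^2$ and $K^{3/2}\le n$, so
\begin{equation}\label{eq:regime}
q\ge3/4,\qquad \max\{n,K^2\}\le n\sqrt K\le\tau .
\end{equation}

\emph{Step 2: reduction to two inner products.} Let $h=\tilde f_0$. This is a polynomial with mean zero and norm at most one. By Lemma \ref{lem:rev} and \eqref{eq:small},
\begin{equation}\label{eq:one}
1=\|f_\perp\|^2+\E\Var(f_0\mid w)+\|h\|^2\le5\varepsilon\tau+\|h\|^2 .
\end{equation}
Apply Lemma \ref{lem:ell} with $\kappa=\omega^2N^2$, and put $b_d=N\hat u_d$. Take $\psi=h$ in \eqref{eq:weak}, and note that $\ip\varphi h=\ip{\hat\varphi}{f_0}$. By \eqref{eq:ellbounds}, the right side of \eqref{eq:tr2} with $a=f_0$ is at most $C\varepsilon(n+K^2)\le C\varepsilon\tau$. Therefore
\begin{equation}\label{eq:h}
\|h\|^2\le\kappa|\ip{\hat\varphi}{f_0}|+\Big|\sum_d\ip{b_d}{D_df_0}\Big|+C\sqrt{\varepsilon\tau}.
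\end{equation}

\emph{Step 3: the first inner product.} Test \eqref{eq:eq} against $\hat\varphi$, and use \eqref{eq:test}, \eqref{eq:small} and \eqref{eq:tr1}:
\[
|\omega|\,|\ip{\hat\varphi}{f_0}|\le\varepsilon\|\varphi\|+\sqrt{\varepsilon\,\ER(\hat\varphi)}+\sqrt{\varepsilon\tau}\,\|A\hat\varphi\|
\le\varepsilon\|\varphi\|+\frac{\Lambda(\varphi)^{1/2}}N\big(K\sqrt\varepsilon+\sqrt{2\varepsilon\tau}\big).
\]
Multiply by $|\omega|N^2=N\sqrt\kappa$. By \eqref{eq:ellbounds}, $N\sqrt\kappa\,\|\varphi\|\le n\sqrt K$ and $\kappa\Lambda(\varphi)\le1$. With \eqref{eq:regime}, we obtain
\begin{equation}\label{eq:ip1}
\kappa|\ip{\hat\varphi}{f_0}|\le\varepsilon\tau+C\sqrt{\varepsilon\tau}.
\end{equation}

\emph{Step 4: the second inner product.} Let $B=\sum_dv_db_d$. Then
\[
AB=-\sum_dD_d^*b_d+B_2,\qquad B_2=\sum_{d\ne e}v_dv_eD_eb_d .
\]
Both $B$ and $B_2$ have mean zero in $v$. Testing \eqref{eq:eq} against $B$ and using \eqref{eq:dec} gives
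\begin{equation}\label{eq:B}
q\sum_d\ip{b_d}{D_df_0}=(\lambda-\mathrm i\omega)\ip B{f_\perp}+q\ip{SB}{Ff}+q^2\ip{B_2}{f_\perp}-\ip Br .
\end{equation}
By \eqref{eq:ellbounds}, $\|B\|^2\le N^2/(\kappa+4K)$. Hence
\[
\|B\|\le n\sqrt K\le\tau,\qquad |\omega|\,\|B\|\le1,\qquad \lambda\|B\|^2\le2nK\xi\le2\tau .
\]
By \eqref{eq:tr1}, \eqref{eq:ellbounds} and Cauchy--Schwarz,
\begin{align*}
\|B_2\|^2&\le2\sum_{d,e}\|D_eb_d\|^2\le4\sum_d\Lambda(u_d)\le C,\\
\ip B{SB}&=\sum_d\big(\ER(b_d)+\ip{b_d}{R_db_d}\big)\le C\Big(K^2+\frac NK+\frac N{\sqrt K}\Big)\le C\tau .
\end{align*}
Since $S$ is non-negative, $|\ip{SB}{Ff}|^2\le\ip B{SB}\ip{Ff}{SFf}$. Inserting these bounds and \eqref{eq:small} in \eqref{eq:B}, we get
\begin{equation}\label{eq:ip2}
\Big|\sum_d\ip{b_d}{D_df_0}\Big|\le C\big(\varepsilon\tau+\sqrt{\varepsilon\tau}\big).
\end{equation}

Combining \eqref{eq:one}, \eqref{eq:h}, \eqref{eq:ip1} and \eqref{eq:ip2} gives $1\le C(\varepsilon\tau+\sqrt{\varepsilon\tau})$. So $\varepsilon\tau$ is bounded below by an absolute constant.
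\end{proof}

\begin{proof}[Proof of part (b)]
By \eqref{eq:ratio}, $\trel(\QNR)\ge\min\{nK\xi,n^2/K\}/144$.

For the other term, fix $d=(k,l)$. In stationarity, $\bar P$ reverses $v_d$ with probability
\[
\E[p_d\one(n_k=0)]=\frac{K-1}{n+K-1}\cdot\frac1{(K-1)^2}\le\frac2{Kn}.
\]
Each application of $F$ changes $v_d$ with probability $\xi/(2n)$. So one step of $\QNR$ changes $v_d$ with probability at most $(\xi+2/K)/(2n)$, and
\[
\ip{v_d}{\QNR^tv_d}\ge1-\frac{t(\xi+2/K)}n .
\]
Therefore $\trel(\QNR)\ge n/(2\xi+4/K)$.
\end{proof}

\begin{proof}[Proof of part (c)]
Let $v^*$ direct points from $k$ to $l$ exactly when $l-k\in\{1,\dots,(K-1)/2\}$ modulo $K$. Put $W_{kl}=1$ and $W_{lk}=-1$ in this case, and $W_{kk}=0$. The matrix $W$ is antisymmetric and its rows sum to zero.

Let $y=X-(1/K,\dots,1/K)$. If $v=v^*$ and no cluster is empty, the mean increment of $X_k$ under $\bar P$ is
\[
\frac1N\sum_lW_{lk}(X_k+X_l)=\frac1N\sum_lW_{lk}y_l .
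\]
By antisymmetry, the vector of these increments is orthogonal to $y$.

Take a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/(4K^2),\infty)$, and put $f=\one(v=v^*)\chi(|y|^2)$. For large $n$, the function $\chi(|y|^2)$ vanishes within one move of any state with an empty cluster. The kernel $\bar P$ reverses velocities only at such states. In the Taylor expansion of $\bar Pf-f$, the first-order term vanishes by the orthogonality above. Hence $\sup|\bar Pf-f|=\mathcal O(n^{-2})$ for fixed $K$.

As $n\to\infty$, $\|f\|$ tends to a positive limit, because $X$ converges in law to $\mu$. Also $\|\PNR-\bar P\|\le2\xi/n$. So for all large $n$,
\[
\|(I-\QNR)f\|\le(\xi/n+C_K/n^2)\,\|f\| .
\]
The support of $f$ has probability at most $1/2$, so $\|f-\E f\|\ge\|f\|/\sqrt2$. At $t=\trel(\QNR)$,
\[
\tfrac12\|f-\E f\|\le\|f-\QNR^tf\|\le t\,\|(I-\QNR)f\| .
\]
This proves the claim for large $n$. Since $\trel\ge1$, increasing $C_K$ covers the remaining values of $n$.
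\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

\begin{proof}[Proof of part (a)]
In stationarity, some label $c_i$ changes with probability at most $1/n$ per step. Let $g$ be the centred version of $\one(c_i\le K/2)$, so that $\|g\|^2\ge2/9$. Then $\ip g{Q^tg}\ge\|g\|^2-t/(2n)$. At $t=\trel(Q)$ the left side is at most $\|g\|^2/2$. Hence $t\ge n\|g\|^2\ge2n/9$.
\end{proof}

\begin{proof}[Proof of part (b)]
As before, $\Pi_d$ is the conditional expectation given all clusters outside $d$. All functions in this proof are real.

\emph{Step 1: one pair.} We show that
\begin{equation}\label{eq:pair}
I-G_d\ge\tfrac15(I-\Pi_d)
\end{equation}
as quadratic forms. Condition on the clusters outside $d=(k,l)$, and suppose that $s=n_d\ge1$. The conditional law is the uniform prior with two clusters and $s$ points, and $\tilde P_d$ is the corresponding kernel $\bar P$. It commutes with permutations of the $s$ points. So we may treat separately the functions of $n_l$ and their orthogonal complement.

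Under $\tilde P_d$, the quantity $v_d(n_l+\frac12)$ increases by one at each step, modulo $2(s+1)$. The functions $\cos(\vartheta(n_l+\frac12))$, where $\vartheta=j\pi/(s+1)$ and $1\le j\le s$, form an orthogonal basis of the centred functions of $n_l$. They are eigenfunctions of $G_d$ with eigenvalues $\E\cos(\vartheta T)$. Put $p=1/s$. Since $1-\cos\vartheta\ge2/(s+1)^2\ge p^2/2$,
\[
1-\E\cos(\vartheta T)=\frac{(2-p)(1-\cos\vartheta)}{p^2+2(1-p)(1-\cos\vartheta)}\ge\frac12 .
\]

Now let $a$ be orthogonal to all functions of $n_l$. Then $\tilde a=0$, so Lemma \ref{lem:rev} gives $L\ge1/(4s)$ on the space of such functions. Put
\[
y=p\big(I-(1-p)\tilde P_d\big)^{-1}a .
\]
For each value of $v_d$, the function $y$ belongs to the same space. Since $I-\tilde P_d=S-A$ and $S\ge L$, we get $\ip y{(I-\tilde P_d)y}\ge\|y\|^2/(4s)$. The function $G_da$ is the average of $\tilde P_dy$ over $v_d$, and
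\[
a-y=(s-1)(I-\tilde P_d)y,\qquad a-\tilde P_dy=s(I-\tilde P_d)y .
\]
Consequently,
\[
\ip a{(I-G_d)a}=s\ip y{(I-\tilde P_d)y}+s(s-1)\|(I-\tilde P_d)y\|^2\ge\tfrac14\|y\|^2+\|a-y\|^2\ge\tfrac15\|a\|^2 .
\]
This proves \eqref{eq:pair}.

\emph{Step 2: averaging over pairs.} We bound the spectral gap of $\Pi=|\sK|^{-1}\sum_d\Pi_d$, using the contraction that \citet{Smith} used on the simplex. One step of $\Pi$ can be generated as follows. Draw a uniform pair $(k,l)$ and a uniform $U\in[0,1]$. Independently give each point of these two clusters the label $k$ with probability $U$, and the label $l$ otherwise.

Given the sequence of pairs and uniform variables, the labels evolve independently. The law $x\in\mathbb R^K$ of each label is updated by the linear map $(x_k,x_l)\mapsto(U,1-U)(x_k+x_l)$. The difference $y$ of two such laws has coordinate sum zero, so its image $y'$ satisfies
\[
\E|y'|^2=|y|^2+\frac1{|\sK|}\sum_{k<l}\Big(\frac43y_ky_l-\frac{y_k^2+y_l^2}3\Big)\le\Big(1-\frac2{3K}\Big)|y|^2 .
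\]
The total variation distance between any two rows of $\Pi^t$ is therefore at most $n\sqrt K\,(1-\frac2{3K})^{t/2}$. Letting $t\to\infty$ shows that the spectral gap of $\Pi$ is at least $1/(3K)$.

By \eqref{eq:pair}, the gap of $G$ is at least $1/(15K)$. So the gaps of $Q_G$ and $Q_\gamma$ are at least $1/(60n)$ and $\gamma/(60n)$, respectively. Both kernels are reversible and positive semidefinite, and $60\log2<42$. This gives the two bounds.
\end{proof}

\begin{proof}[Proof of part (c)]
In the proof of their Theorem 1, AMZ show that $\QR(c,c')\ge\QMG(c,c')/4$ for $c\ne c'$. Hence $Q_\gamma(c,c')\ge(1-\gamma)\QMG(c,c')/4$. Both kernels are reversible, so $I-Q_\gamma\ge\frac{1-\gamma}4(I-\QMG)$ as quadratic forms. For centred $g$ and irreducible reversible $Q$, we have $\Var(g,Q)+\Var_\pi(g)=2\ip g{(I-Q)^{-1}g}$. The claim follows because inversion reverses the order of positive definite operators. This is the comparison in \citet[Theorem 2]{Zanella}.
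\end{proof}

\end{document}
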